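# Near-Optimal Guarantees for Heterogeneous Treatment-Effect Estimation under Arbitrary Adaptive Assignment

Claude

*Autonomous unpublished manuscript*

## Abstract

A panel experiment follows $n$ units over $m$ periods, and we would like to learn how each unit responds to treatment. Mehrotra, Tran, Vu and Zampetakis studied this as low-rank matrix completion with row-wise $\ell_2$ error, for treatments drawn independently with unknown probabilities. We remove the model for the treatments. They may depend on all past outcomes, be correlated across units and periods, or be deterministic.

We give a polynomial-time estimator with normalized row-wise error $O\big(K\mu\rho\sqrt{r/(\lambda mn)}\,\log^2(m+n)\big)$. Here $K,r,\mu$ are the scale, rank and row incoherence of the signal. The parameter $\rho$ is the spectral imbalance of the realized assignments, and $\lambda$ measures how well a unit's observations cover the latent factors. A lower bound matches this rate in every parameter, up to the logarithm.

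For independent designs, the result lowers the rank factor from $r^{3/2}$ to $r^{1/2}$ and needs neither a signal-to-noise condition nor column incoherence. We also show that the earlier bound, which has no counterpart of $\lambda$, cannot hold as stated for non-uniform designs.

## 1 Introduction

Many experiments react to their own data. A mobile-health app prompts a user because yesterday's step count was low. A bandit algorithm pools all users to choose tomorrow's treatments. A marketplace switches a whole city to a new policy for several hours. The analyst often receives the log of such an experiment without the rule that produced it, and still wants to know the effect of treatment on each unit.

**Signal–noise model.** For an action $a\in\{0,1\}$, the potential outcomes form an $n\times m$ matrix $Y(a)=A(a)+E(a)$, with fixed signal $A(a)$ and noise $E(a)$. We observe the assignments $D\in\{0,1\}^{n\times m}$ and the outcomes $Y^{\rm obs}_{ij}=Y_{ij}(D_{ij})$. The target is $M=A(1)-A(0)$, and the loss for unit $i$ is $\|\widehat M_i-M_i\|/\sqrt m$. By Cauchy–Schwarz, this loss controls the unit's average effect over all large sets of periods at once.

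**Limitations of prior guarantees.** Mehrotra, Tran, Vu and Zampetakis [MTVZ26] take the $D_{ij}$ to be independent. Let $p_{ij}(a)=\Pr(D_{ij}=a)$, let $\bar p_i(a)$ be its average over $j$, and put

$$q=\min_{a,i}\bar p_i(a),\qquad r_p=\max_{a,i,j}\frac{p_{ij}(a)}{\bar p_i(a)},\qquad P(a)_{ij}=\frac{p_{ij}(a)}{\bar p_i(a)}-1 .$$

With $N=m+n$, their main result (Theorem 3.2 and Corollary 3.3 there) states a loss of order

$$K\mu\, r^{3/2}\log^4 N\left[\sqrt{\frac{r_p}{q}\Big(\frac1n+\frac n{m^2}\Big)}+\frac{\max_a\|P(a)\|}{\sqrt{m\min\{m,n\}}}\right].\tag{1.1}$$

They ask whether adaptive or dependent assignments can be handled, and whether the term involving $P$ can be sharpened. The closest other results do not answer these questions.

- Dwivedi et al. [DTT+22] allow adaptive policies. They require overlap, conditionally independent assignments and i.i.d. latent factors. Their guarantee is entrywise, and its error decays as $m^{-1/4}$ even with finitely many unit types.
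- Work on fixed observation patterns [LS13, HSS14, FNP+19] needs no randomization. It bounds a Frobenius error, and does not let the pattern depend on the noise.

> **Question.** How accurately can each unit's treatment effects be estimated if all we know about the assignments is that they do not anticipate the noise?

### 1.1 Our contributions

We determine the worst-case error, up to a factor $\log^2N$, in terms of two features of the realized assignments.

**Informal Assumption 1.1.** Each $A(a)$ has rank at most $r$, entries bounded by $K$, and row incoherence at most $\mu$. Given the past, the noise terms of a period are $K$-sub-Gaussian and independent of each other and of that period's assignments.

The first feature is the *imbalance*. With $J$ the all-ones matrix, let

$$\rho(a)=\max\Big\{\sqrt N,\ \min\big\{\|W-J\|:\ W_{ij}\ge0,\ \ W_{ij}=0\text{ whenever }D_{ij}\ne a\big\}\Big\}.\tag{1.2}$$

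It measures how nearly the cells assigned to $a$ can be reweighted to resemble the whole panel. It is computable from $D$, and it has order $\sqrt N$ for fair coin flips.

The second feature is the *coverage* $\lambda_i$ of unit $i$. This is the largest $\lambda\le1$ such that, for both actions $a$, every vector in the row space of $A(a)$ has at least a $\lambda$ fraction of its squared norm on the periods in which unit $i$ received $a$.

**Theorem 1.2 (Main guarantee, informal).** *Under Informal Assumption 1.1, a polynomial-time estimator that knows nothing about the assignment rule satisfies, with high probability and for all units $i$,*

$$\frac{\|\widehat M_i-M_i\|}{\sqrt m}\ \lesssim\ K\mu\sqrt{\frac r{\lambda_i}}\cdot\frac{\max_a\rho(a)}{\sqrt{mn}}\cdot\log^2N .$$

*Whenever this bound is nontrivial, it is optimal in the worst case up to the factor $\log^2N$.*

The formal statements, Theorems 3.2 and 3.5, have the following consequences.

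- **A better rate in the original model.** If $p_{ij}=p_i$, the error is $O\big(K\mu\sqrt{(r/q)(1/n+1/m)}\,\log^{5/2}N\big)$. This improves (1.1) by a factor $r\log^{3/2}N$, and by a further $\sqrt{n/m}$ when $n>m$. It also drops the signal-to-noise and column-incoherence assumptions.
- **The sharp cost of non-uniformity.** Corollary 3.3 and Remark D.1 determine the coefficient of $\|P\|$ up to logarithms.
- **Adaptive and dependent designs.** For bounded parameters, the rate $\widetilde O(\sqrt{1/n+1/m})$ holds for adaptive cluster and switchback designs. It also holds for some deterministic outcome-triggered rules, which have no overlap given the past (Corollary 3.4).

A coverage hypothesis is unavoidable. Proposition A.1 gives rank-two instances that satisfy every assumption of [MTVZ26], for which (1.1) is $\widetilde O(n^{-1/2})$ but every estimator has constant error. That example does not affect the case $p_{ij}=p_i$, where coverage is automatic.

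**Technical novelty (also see Section 4).** Row-wise analyses commonly use the independence of one row's noise from the other rows. An adaptive policy destroys this independence, because one unit's noise can steer every later assignment. We use the order of time instead. For each unit we build a low-rank approximation of the *other* units whose $j$th column uses only periods up to $j$. On every assignment sequence, its error bound is within logarithms of the bound given by the best weights in hindsight. Regressing the unit on this approximation is then a martingale problem.

### 1.2 Additional Related Works

Spectral reweighting of an observation pattern, which underlies (1.2), comes from [LS13, HSS14, FNP+19]. Foucart et al. [FNP+19] also prove lower bounds, which in general do not match their upper bounds when the spectral parameter is large. Reweighting is also central to semi-random matrix completion [CG18, KLL+24], where every cell has a minimum probability of being observed.

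Entrywise guarantees are known for uniform sampling [AFWZ20], for certain independent non-uniform designs [XYC24], and for patterns with large fully observed blocks [ADSS26]. These can be stronger than our bound in their own settings. Our optimality claim concerns the class of all designs with given imbalance and coverage.

Denoising the other units and then regressing on them is the idea of robust synthetic control [ASS18]. Our balancing step combines the exponential potential of online load balancing [AAF+97] with its matrix version [WX08]. Its analysis uses a Rademacher–Menshov dyadic decomposition, a device also used for streaming PCA [PX24]. Our denoising step combines the subspace rule of Karnin and Liberty [KL15] with Parrott's completion argument [Par78].

## 2 Preliminaries

**Notation.** Let $N=m+n$ and $\ell=\lceil\log_2N\rceil+1$. The symbol $\lesssim$ hides absolute constants. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_\infty$ for the largest absolute entry, and $\|\cdot\|_{2,\infty}$ for the largest row norm. For a matrix $B$, $B_i$ is its $i$th row viewed as a vector, $B_{\cdot j}$ is its $j$th column, and $B_{\cdot\Omega}$ consists of the columns in $\Omega$. The entrywise product is $\circ$ and the pseudoinverse is $B^+$.

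**Incoherence.** If $U$ is an orthonormal basis of the column space of $L$, then $\mu_R(L)=\sqrt n\,\|U\|_{2,\infty}$. This is the normalization of [MTVZ26].

**Assignment and observed data.** Put $D_{ij}(a)=\mathbf 1\{D_{ij}=a\}$. We fix a filtration $\mathcal F_0\subseteq\dots\subseteq\mathcal F_m$ such that the assignments and noise of period $j$ are $\mathcal F_j$-measurable. It may include variables hidden from the analyst. Let $\pi_i(a)$ be any constant such that

$$\Pr\big(D_{ij}=a\mid\mathcal F_{j-1},(D_{kj})_{k\ne i}\big)\le\pi_i(a)\quad\text{almost surely, for all } j.$$

The choice $\pi_i(a)=1$ is always valid. Smaller values sharpen the bound for rare actions.

**Definition 2.1 (Coverage).** Let $0<\lambda\le1$ and $s\ge0$, and let $L=L(a)$ be the low-rank signal of Assumption 3.1 below. Unit $i$ is *$(\lambda,s)$-covered* for action $a$ if

$$\lambda\,LL^\top\ \preceq\ \sum_{j}D_{ij}(a)\,L_{\cdot j}L_{\cdot j}^\top+sK^2n\,I .$$

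For $s=0$ this is the notion in the introduction. The slack $s$ allows factors that live on few periods to be missed.

## 3 Our Main Results

We state the assumptions, then the estimator, then its guarantees.

**Assumption 3.1 (Regularity conditions).** Fix $K>0$, $0\le\varepsilon\le K$, $1\le r\le N$ and $1\le\mu^2\le n/2$. For each $a\in\{0,1\}$:

1. **(Low-rankness)** $A(a)=L(a)+R(a)$, where $\operatorname{rank}L(a)\le r$, $\|L(a)\|_\infty\le K$ and $\|R(a)\|_\infty\le\varepsilon$.
2. **(Row incoherence)** $\mu_R(L(a))\le\mu$.
3. **(No anticipation)** Given $\mathcal F_{j-1}$, the vector $D_{\cdot j}$ and the variables $E_{1j}(a),\dots,E_{nj}(a)$ are independent. Also $\mathbb E[e^{tE_{ij}(a)}\mid\mathcal F_{j-1}]\le e^{K^2t^2/2}$ for all real $t$.

The conditional law of $D_{\cdot j}$ is unrestricted and may depend on the signals. The restriction $\mu^2\le n/2$ is harmless, since otherwise the zero estimator meets the bound below.

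The assumptions of [MTVZ26] nominally permit a residual of operator norm $O(K\sqrt N)$, but their proof takes the rank to be at most $r$. Such a residual could be an arbitrary bounded row, whose missing entries cannot be predicted. We therefore make all comparisons at $\varepsilon=0$.

**Algorithm 1 (Sequential balancing estimator).** The input is $Y^{\rm obs}$, $D$ and $K,r,\mu,\varepsilon$. For each action $a$, let $g$ be the least number of the form $2^v\sqrt N$, with $v$ an integer, such that $g\ge\rho(a)$. Set

$$\eta=(2\ell g)^{-2},\qquad \tau=20K\sqrt r\,\ell^2g+\varepsilon\sqrt{mn}.$$

For each unit $i$, start from the subspace $\mathcal U=\{0\}$ of $\mathbb R^{n-1}$. Run Steps 1–3 on the other $n-1$ units for $j=1,\dots,m$, breaking ties by a fixed rule. Then run Step 4.

1. **Balance.** Let $C_{j-1}=\eta\sum_{t<j}(w_t-\mathbf 1)(w_t-\mathbf 1)^\top$. Among nonnegative vectors $w$ that are supported on $\{k:D_{kj}=a\}$ and satisfy $\|w-\mathbf 1\|\le g$, let $w_j$ minimize $(w-\mathbf 1)^\top e^{C_{j-1}}(w-\mathbf 1)$. (The vector $w=0$ is always feasible.) Put $x_j=w_j\circ Y^{\rm obs}_{\cdot j}$.
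2. **Denoise.** Let $X^{(j)}=[x_1,\dots,x_j]$, and let $Q$ denote the projection onto the current $\mathcal U^\perp$. While $\|QX^{(j)}\|>2\tau$, enlarge $\mathcal U$ by $X^{(j)}v$, where $v$ is a top right singular vector of $QX^{(j)}$. Then set
$$T=\Big(4\tau^2I-\sum_{t<j}\delta_t\delta_t^\top\Big)^{1/2},\qquad\delta_j=T(QT)^+Qx_j,\qquad\tilde x_j=x_j-\delta_j .$$
3. **Trim.** Put $f_j=\tilde x_j$ if $\|\tilde x_j\|\le2K\sqrt{nr\ell}$, and $f_j=0$ otherwise.
4. **Regress.** Let $\hat\beta$ minimize $\sum_jD_{ij}(a)(Y^{\rm obs}_{ij}-f_j^\top\beta)^2$ over $\|\beta\|\le\mu\sqrt{2/n}$. Put $\widehat A_{ij}(a)=f_j^\top\hat\beta$ for all $j$.

Return $\widehat M=\widehat A(1)-\widehat A(0)$.

**Running time.** The algorithm solves two semidefinite programs and $O(nm)$ convex quadratically constrained programs, and computes $O(nm+n^2)$ matrix decompositions. We treat these operations as exact. The running time is polynomial, though larger than the $\widetilde O(nmr)$ of [MTVZ26].

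**Theorem 3.2 (Upper bound on error).** *Under Assumption 3.1, the following holds with probability at least $1-N^{-3}$. For every action $a$, every unit $i$, and every $(\lambda,s)$ such that unit $i$ is $(\lambda,s)$-covered for $a$,*

$$\frac{\|\widehat A_i(a)-A_i(a)\|}{\sqrt m}\ \lesssim\ \mu\sqrt{1+\frac{\pi_i(a)}\lambda}\left(K\sqrt r\,\ell^2\frac{\rho(a)}{\sqrt{mn}}+\varepsilon\right)+K\mu\sqrt{\frac{r\ell^2+s}{\lambda m}} .$$

The quantities $\rho(a),\lambda,s$ may be random. For the upper bound of Theorem 1.2, take $\pi_i(a)=1$ and $s=\varepsilon=0$, use $\rho(a)\ge\sqrt n$, and add over the two actions.

**Special Case I (Independent designs).** In the model of [MTVZ26], let $\kappa\in(0,1]$ satisfy

$$\sum_j\frac{p_{ij}(a)}{\bar p_i(a)}A_{\cdot j}(a)A_{\cdot j}(a)^\top\ \succeq\ \kappa\,A(a)A(a)^\top\qquad\text{for all }i,a.$$

When $p_{ij}=p_i$, we have $\kappa=r_p=1$ and $P(a)=0$.

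**Corollary 3.3.** *Suppose Assumption 3.1 holds with $\varepsilon=0$, and the assignments are independent of each other and of the noise. With probability $1-O(N^{-3})$,*

$$\frac{\|\widehat M-M\|_{2,\infty}}{\sqrt m}\ \lesssim\ K\mu\sqrt r\,\ell^{5/2}\sqrt{\frac{r_p}\kappa}\left[\sqrt{\frac1q\Big(\frac1n+\frac1m\Big)}+\frac{\max_a\|P(a)\|}{\sqrt{mn}}\right].$$

**Special Case II (Delayed overlap).** Partition the units into fixed clusters of size at most $c$, and let $b\le m$ be a positive integer. Suppose that each period $j$ has a fixed earlier time $j^-\ge\max\{0,j-b\}$ such that, given $\mathcal F_{j^-}$:

- the period-$j$ assignments of different clusters are independent;
- each unit receives each action in period $j$ with probability at least $p$.

**Corollary 3.4.** *Under these conditions and Assumption 3.1 with $\varepsilon=0$, with probability $1-O(N^{-3})$,*

$$\frac{\|\widehat M-M\|_{2,\infty}}{\sqrt m}\ \lesssim\ \frac{K\mu\sqrt r\,\ell^{5/2}}{p^{3/2}}\sqrt{\frac cn+\frac bm}.$$

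The case $b=c=1$ covers the policies of [DTT+22]. It also covers a ramp-up from $p_{ij}=1/4$ to $p_{ij}=3/4$ at mid-study, for which (1.1) is vacuous. General $b$ and $c$ cover adaptive switchback experiments on clusters.

For a deterministic example, take independent $\mathcal N(0,K^2)$ noise and flip fair coins in the first period. Afterwards, treat a unit exactly when its previous outcome was negative. Given the past, every later propensity is $0$ or $1$. Yet the corollary applies with $b=2$, $c=1$ and $p=0.15$.

**Optimality.** The dependence on each parameter in Theorem 1.2 is necessary, even without noise or adaptivity.

**Theorem 3.5 (Lower bound on error).** *Let $m$ be even, $r\ge2$, $\mu^2\ge4r$, $0<\lambda\le1/3$ and $\bar\rho\ge12\sqrt N$. Suppose that*

$$\psi:=\mu\bar\rho\sqrt{r/(\lambda mn)}\le1 .$$

*There are a fixed $D$ with $\rho(0),\rho(1)\le\bar\rho$ and two noiseless instances, with effect matrices $M^+$ and $M^-$, such that:*

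1. *both satisfy Assumption 3.1 with $\varepsilon=0$, and every unit is $(\lambda,0)$-covered for both actions;*
2. *the observed data coincide, while $\|M^+-M^-\|_{2,\infty}/\sqrt m\ge K\psi/40$.*

*Hence every estimator has error at least $K\psi/80$, with probability at least $1/2$, on one of the two instances.*

## 4 Technical Overview

Fix $a$ and $i$, and drop $a$ from the notation. A prime denotes deletion of row $i$. Let $W,X,\widetilde X,F$ be the matrices with columns $w_j,x_j,\tilde x_j,f_j$.

**Our approach.** Incoherence gives $L_i=L'^\top\beta$ for some $\beta$ with $\|\beta\|\lesssim\mu/\sqrt n$. So if $\|F-L'\|\lesssim\tau$, then $F^\top\beta$ is within $O(\mu\tau/\sqrt n)$ of $L_i$, which is the accuracy we want. To learn a good coefficient from unit $i$'s noisy outcomes, we need two more properties. The matrix $F$ must have low rank, and $f_j$ must be determined before $E_{ij}$ is revealed.

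**Step 1 (Balancing).** The optimal weights in (1.2) depend on future assignments, and hence on present noise. The greedy weights avoid this dependence and lose only logarithms.

**Lemma 4.1.** *For every $D$ with $\rho\le g$, we have $\|W-J\|\le2\ell^{3/2}g$.*

In scalar load balancing, the exponential prices only rise, so the final prices dominate all earlier ones. The matrix exponential is not monotone in the semidefinite order. We therefore construct a different common upper bound for the matrices $e^{C_j}$, with trace at most $\ell^2\operatorname{tr}e^{C_m}$.

**Step 2 (Denoising).** A truncated SVD of $X$ would also use the future. Step 2 is an online substitute, and a volume argument bounds its rank.

**Lemma 4.2.** *Step 2 is well defined and $\|X-\widetilde X\|\le2\tau$. The final dimension $k$ of $\mathcal U$ satisfies $\operatorname{rank}\widetilde X\le k$ and $(2\tau)^k\le\sigma_1(X)\cdots\sigma_k(X)$, where the $\sigma_t(X)$ are the singular values of $X$.*

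**Step 3 (Regression).** The two lemmas give $\|F-L'\|\le5\tau$ and $\operatorname{rank}F\le r\ell$. A self-normalized martingale bound then controls the fit on the periods in which unit $i$ is observed. Coverage transfers this control to all periods. No individual singular vector is estimated, so no spectral gap is needed. Appendix B gives the details.

**The lower bound.** We need a bounded low-rank matrix that vanishes on a well-balanced set of cells. Gold codes give a rank-$d$ matrix with entries in $\{0,\pm1\}$ whose zero pattern has relative imbalance $O(1/d)$. If only those zeros are observed, the sign of the matrix is invisible. A unit observed only in the affected periods inherits this ambiguity on about $1/\lambda$ times as many periods.

## 5 Conclusion

Row-wise recovery of treatment effects does not require a randomized design. The imbalance and coverage of the realized assignments determine the worst-case error up to $\log^2N$, and adaptivity costs at most that factor.

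Several questions remain. We do not know whether the logarithms are necessary, or whether nearly linear running time is possible. Our bound is also vacuous when $\rho\asymp\sqrt{mn}$, as happens with large missing blocks. Such designs need further assumptions on the signal.

## A Additional Discussion and Preliminaries

### A.1 Why Coverage Is Needed

**Proposition A.1.** *For all large even $m=n$, there are two instances satisfying Assumption 3.1 of [MTVZ26] for which (1.1) is $O(n^{-1/2}\log^4n)$. Every estimator has $\|\widehat M-M\|_{2,\infty}/\sqrt m\ge1/\sqrt2$, with probability at least $1/3$, on one of them.*

*Proof.* Let $A^\pm_{ij}(1)=1$ for $j\le n/2$. For $j>n/2$, let $A^\pm_{1j}(1)=\pm1$ and $A^\pm_{ij}(1)=(-1)^i$ for $i\ge2$. In both instances take $A(0)=A^+(1)$ and no noise. These matrices have rank two, row and column incoherence at most $2$, and $\sigma_1\ge n/\sqrt2$.

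Let $p_{ij}=1/2$ for $i\ge2$. Let $p_{1j}=1-n^{-2}$ for $j\le n/2$ and $p_{1j}=n^{-2}$ otherwise. Then $q=1/2$, $r_p\le2$ and $\|P(a)\|\le\sqrt n$. The signal-to-noise condition of [MTVZ26] reads $\sigma_1\gtrsim\sqrt{n\log n}$ here, so it holds.

With probability at least $1-1/(2n)$, unit 1 is never treated in the second half. The two instances then give the same data, while $\|M_1^+-M_1^-\|=\sqrt{2n}$. ∎

The discrepancy appears to arise where Theorem 4.2 of [MTVZ26] is applied. The factor $\sqrt{m+n}$ that multiplies the deterministic perturbation in that theorem is absent from the resulting bound.

### A.2 Some Classical Results

**Fact A.2.** For symmetric $B,C$, the Golden–Thompson inequality states that $\operatorname{tr}e^{B+C}\le\operatorname{tr}(e^Be^C)$. Also, $B\preceq C$ implies $\operatorname{tr}e^B\le\operatorname{tr}e^C$.

**Fact A.3** ([LMSS07]). If $\operatorname{rank}L\le r$ and $\|L\|_\infty\le K$, then $L=UV^\top$ for some $U,V$ with $\|U\|_{2,\infty}\|V\|_{2,\infty}\le K\sqrt r$.

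It follows that $\|Z\circ L\|\le K\sqrt r\,\|Z\|$ for every $Z$. To see this, apply Cauchy–Schwarz to $x^\top(Z\circ L)y=\sum_t(x\circ U_{\cdot t})^\top Z(y\circ V_{\cdot t})$.

**Fact A.4** ([Tro11, Section 2]). Let $(B_t)$ be an adapted finite sequence of symmetric matrices of dimension at most $N$. Let $(\Psi_t)$ be predictable, with $\log\mathbb E_{t-1}e^{B_t}\preceq\Psi_t$. Then $\mathbb E\operatorname{tr}\exp\sum_t(B_t-\Psi_t)\le N$. By Markov's inequality, $\sum B_t\preceq\sum\Psi_t+8\ell I$ with probability at least $1-N^{-7}$.

In particular, if $0\preceq B_t\preceq\gamma I$, then each of

$$\sum B_t\preceq2\sum\mathbb E_{t-1}B_t+8\ell\gamma I,\qquad\sum B_t\succeq\tfrac12\sum\mathbb E_{t-1}B_t-8\ell\gamma I\tag{A.1}$$

holds with probability at least $1-N^{-7}$. For this, apply the fact to $\pm B_t/\gamma$. Use $\log B\preceq B-I$, together with $e^x\le1+2x$ and $e^{-x}\le1-x/2$ on $[0,1]$.

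**Fact A.5** (Matrix Bernstein, [Tro12, Theorem 1.6]). Let $Z\in\mathbb R^{n\times m}$ have independent mean-zero entries bounded by $\gamma$. Suppose the variances along each row and each column sum to at most $v$. Then $\|Z\|\lesssim\sqrt{v\ell}+\gamma\ell$ with probability at least $1-N^{-7}$.

**Fact A.6** ([APS11, Theorem 1]). Let the vectors $h_t$ be predictable, and let the scalars $e_t$ be adapted and conditionally $K$-sub-Gaussian. Fix $\alpha>0$ and put $G=\alpha I+\sum h_th_t^\top$. With probability at least $1-e^{-u}$,

$$\Big\|G^{-1/2}\sum e_th_t\Big\|^2\le K^2\big(\log\det(G/\alpha)+2u\big).$$

**Fact A.7** ([Gol68]). Let $d$ be an odd power of $2$, and let $\mathrm{Tr}:\mathbb F_d\to\mathbb F_2$ be the trace. For $(\alpha,\beta)\ne(0,0)$, the sum $\sum_{x\in\mathbb F_d}(-1)^{\mathrm{Tr}(\alpha x^3+\beta x)}$ lies in $\{0,\pm\sqrt{2d}\}$.

## B Row-Wise Recovery under Adaptive Assignment

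### B.1 Proof of Theorem 3.2

We use the notation of Section 4. The algorithm's choice of $g$ depends on all of $D$. However, $\sqrt N\le\rho\le N$, so $g$ takes at most $N$ values.

We analyze the run with each *fixed* value of $g$, and prove a bound valid on $\{\rho\le g\}$ outside four events of probability at most $N^{-7}$ each. A union bound over $a,i,g$ then gives failure probability at most $8N^{-5}\le N^{-3}$. The value selected by the algorithm satisfies $\rho\le g\le2\rho$.

**Step 1: The weighted data.** Put $\zeta=2\ell^{3/2}g$. Since $W$ vanishes on unobserved cells,

$$X-L'=(W-J)\circ L'+W\circ R'+W\circ E' .$$

By Lemma 4.1 and Fact A.3, the first term has norm at most $K\sqrt r\,\zeta$. Since $W$ is nonnegative, the second has norm at most $\varepsilon\|W\|\le\varepsilon(\sqrt{mn}+\zeta)$.

For the third term, reveal in each period first $D_{\cdot j}$ and then the noise entries one at a time. Each $W_{kj}$ is known before $E_{kj}$. Apply Fact A.4 with $t=2\sqrt\ell/(K\zeta)$ to

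$$B_{kj}=tW_{kj}E_{kj}\begin{pmatrix}0&e_ke_j^\top\\e_je_k^\top&0\end{pmatrix},\qquad\Psi_{kj}=\frac{t^2K^2W_{kj}^2}2\begin{pmatrix}e_ke_k^\top&0\\0&e_je_j^\top\end{pmatrix},$$

where $e_k,e_j$ are standard basis vectors. On $\{\rho\le g\}$, every row and column of $W$ has norm at most $\zeta+\sqrt N\le2\zeta$, so $\sum\Psi_{kj}\preceq8\ell I$. Outside the first exceptional event, $\|W\circ E'\|\le16\ell/t=8K\zeta\sqrt\ell$. Adding the three bounds gives

$$\|X-L'\|\le\tau .$$

**Step 2: The features.** It follows that $\sigma_{r+1}(X)\le\tau$ and $\sigma_1(X)\le K\sqrt{mn}+\tau\le N\tau$. Lemma 4.2 gives $(2\tau)^k\le N^r\tau^k$, so $k\le r\log_2N$. Therefore $\widetilde X-L'$ has rank at most $r\ell$ and norm at most $3\tau$. Its squared Frobenius norm is at most $9r\ell\tau^2$.

Every trimmed column has $\|\tilde x_j-L'_{\cdot j}\|\ge K\sqrt{nr\ell}$. Hence at most $9\tau^2/(K^2n)$ columns are trimmed, and the corresponding columns of $L'$ together have Frobenius norm at most $3\tau$. Writing $\Xi=F-L'$, we conclude that

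$$\operatorname{rank}F\le r\ell,\qquad\|\Xi\|\le\sqrt{18}\,\tau\le5\tau .\tag{B.1}$$

Moreover, the columns $\xi_j$ of $\Xi$ always satisfy $\|\xi_j\|\le3K\sqrt{nr\ell}$.

**Step 3: Concentration for unit $i$.** Let $\Omega=\{j:D_{ij}=a\}$. Let $\mathcal H_j$ be generated by $\mathcal F_{j-1}$ and $(D_{kj},E_{kj})_{k\ne i}$. Then $f_j$ and $\xi_j$ are $\mathcal H_j$-measurable. By Assumption 3.1(3), $\Pr(j\in\Omega\mid\mathcal H_j)\le\pi:=\pi_i(a)$, and $E_{ij}$ is $K$-sub-Gaussian given $\mathcal H_j$ and $D_{ij}$.

Apply (A.1) to $D_{ij}(a)\xi_j\xi_j^\top$ and to $D_{ij}(a)$. Outside two more exceptional events,

$$\|\Xi_{\cdot\Omega}\|^2\le50\pi\tau^2+72K^2nr\ell^2,\qquad|\Omega|\le2\pi m+8\ell .\tag{B.2}$$

Let $G=K^2nI+\sum_{j\in\Omega}f_jf_j^\top$. By (B.1) and trimming, $\log\det(G/(K^2n))\le r\ell\log(1+4mr\ell)\lesssim r\ell^2$. Fact A.6 with $h_j=D_{ij}(a)f_j$ and $u=8\ell$ gives, outside the fourth exceptional event,

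$$\nu:=\Big\|G^{-1/2}\sum_{j\in\Omega}E_{ij}f_j\Big\|\lesssim K\sqrt r\,\ell .\tag{B.3}$$

The rest of the proof is deterministic.

**Step 4: The fit on observed periods.** Let $\Pi$ project onto the column space of $L$, so that $\Pi_{ii}\le\mu^2/n\le1/2$. From $L=\Pi L$ we get $L_i=L'^\top\beta$, where $\beta_k=\Pi_{ik}/(1-\Pi_{ii})$ for $k\neq i$. Moreover,

$$\|\beta\|^2=\frac{\Pi_{ii}}{1-\Pi_{ii}}\le\omega^2,\qquad\omega:=\mu\sqrt{2/n}.$$

Thus $\beta$ is feasible for the regression. Put $\Delta=\hat\beta-\beta$ and $z=\|F_{\cdot\Omega}^\top\Delta\|$, and note that $\|\Delta\|\le2\omega$. First-order optimality of $\hat\beta$ gives

$$z^2\le\sum_{j\in\Omega}(Y_{ij}-f_j^\top\beta)\,f_j^\top\Delta=\sum_{j\in\Omega}(E_{ij}+R_{ij}-\xi_j^\top\beta)\,f_j^\top\Delta .$$

Since $\|G^{1/2}\Delta\|\le z+2\omega K\sqrt n\le z+3K\mu$, Cauchy–Schwarz yields

$$z^2\le\nu(z+3K\mu)+\big(\varepsilon\sqrt{|\Omega|}+\omega\|\Xi_{\cdot\Omega}\|\big)z .$$

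Set $\mathcal E=\sqrt\pi\,\omega\tau+K\mu\sqrt r\,\ell$. We have $\varepsilon\sqrt m\le\omega\tau$ and $\varepsilon\le K$. By (B.2) and (B.3), each of $\nu$, $K\mu$, $\varepsilon\sqrt{|\Omega|}$ and $\omega\|\Xi_{\cdot\Omega}\|$ is $O(\mathcal E)$. Hence $z\lesssim\mathcal E$, and

$$\|(L'_{\cdot\Omega})^\top\Delta\|\le z+2\omega\|\Xi_{\cdot\Omega}\|\lesssim\mathcal E .$$

**Step 5: All periods.** Apply Definition 2.1 to $\Delta$, padded with a zero in coordinate $i$. This gives $\sqrt\lambda\,\|L'^\top\Delta\|\lesssim\mathcal E+K\mu\sqrt s$. Since $\widehat A_i-A_i=\Xi^\top\hat\beta+L'^\top\Delta-R_i$, we obtain

$$\|\widehat A_i-A_i\|\lesssim\omega\tau+\frac{\mathcal E+K\mu\sqrt s}{\sqrt\lambda}\lesssim\omega\tau\sqrt{1+\frac\pi\lambda}+K\mu\sqrt{\frac{r\ell^2+s}\lambda}.$$

Substitute $\omega$ and $\tau$, use $g\le2\rho$, and divide by $\sqrt m$. ∎

### B.2 Proof of Corollary 3.3

Fix $a$, and write $p_{ij},\bar p_i,P$ for the quantities belonging to $a$. Let $\gamma_j=\max\{0,\frac1n\sum_iP_{ij}\}$, and consider the weights

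$$W^*_{ij}=\frac{D_{ij}(a)}{(1+\gamma_j)\,\bar p_i}.$$

The $j$th column of $\mathbb EW^*-J$ is $(P_{\cdot j}-\gamma_j\mathbf 1)/(1+\gamma_j)$. Since $\|\gamma\|\le\|P\|/\sqrt n$, we have $\|\mathbb EW^*-J\|\le2\|P\|$.

The entries of $W^*$ lie in $[0,1/q]$, so $\operatorname{Var}W^*_{ij}\le\mathbb EW^*_{ij}/q$. The row and column sums of $\mathbb EW^*$ are at most $N$. Fact A.5 therefore gives

$$\rho(a)\lesssim\|P\|+\sqrt{N\ell/q}+\ell/q .$$

The last term can be dropped. If it exceeds the middle term, then the middle term exceeds $N\ge\rho(a)$.

Next apply the second inequality of (A.1) to $D_{ij}(a)L_{\cdot j}L_{\cdot j}^\top\preceq K^2nI$. It shows that unit $i$ is $(\lambda,8\ell)$-covered with $\lambda=\kappa\bar p_i/2$. In the natural filtration we may take $\pi_i(a)=r_p\bar p_i$, so $1+\pi_i(a)/\lambda\le3r_p/\kappa$. Theorem 3.2 and a union bound finish the proof. ∎

### B.3 Proof of Corollary 3.4

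Let $W^*_{ij}=D_{ij}(a)/\Pr(D_{ij}=a\mid\mathcal F_{j^-})$ and $z_j=W^*_{\cdot j}-\mathbf 1$. Then $\|z_j\|^2\le n/p^2$. The matrix $\mathbb E[z_jz_j^\top\mid\mathcal F_{j^-}]$ is block diagonal, and each block has trace at most $c/p$.

Split the periods into residue classes modulo $b$. Since $(j+b)^-\ge j$, we can apply (A.1) within each class, using the filtration $(\mathcal F_{j^-})$. Summing over the classes gives, with probability $1-O(N^{-5})$ and for all $i,a$,

$$\sum_jz_jz_j^\top\preceq\Big(\frac{2cm}p+\frac{8b\ell n}{p^2}\Big)I,\qquad\sum_jD_{ij}(a)L_{\cdot j}L_{\cdot j}^\top\succeq\frac p2LL^\top-8b\ell K^2nI .$$

Thus $\rho(a)\lesssim\sqrt{\ell(cm+bn)}/p$, and every unit is $(p/2,8b\ell)$-covered. Apply Theorem 3.2 with $\pi_i(a)=1$. ∎

## C Proofs of the Technical Lemmas

### C.1 Balancing (Proof of Lemma 4.1)

We first construct a matrix $\Gamma$ such that

$$e^{C_j}\preceq\Gamma\quad(0\le j\le m),\qquad\operatorname{tr}\Gamma\le\ell^2\,\Phi_m,\qquad\text{where }\Phi_j=\operatorname{tr}e^{C_j}.\tag{C.1}$$

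Put $V_j=e^{C_j/2}$. For $s\le t$ we have $C_s\preceq C_t$, so Fact A.2 gives $\operatorname{tr}(V_sV_t)\ge\operatorname{tr}e^{(C_s+C_t)/2}\ge\Phi_s$. Hence

$$\operatorname{tr}(V_t-V_s)^2\le\Phi_t-\Phi_s .\tag{C.2}$$

Let $\mathcal I$ be the family of dyadic integer intervals $(s,t]\subseteq(0,m]$. They have at most $\ell-1$ different lengths, and each $(0,j]$ is a disjoint union of at most $\ell-1$ of them. Thus $V_j$ equals $I$ plus at most $\ell-1$ increments $V_t-V_s$. By Cauchy–Schwarz, $\|V_jx\|^2\le x^\top\Gamma x$ for all $x$, where

$$\Gamma=\ell\Big(I+\sum_{(s,t]\in\mathcal I}(V_t-V_s)^2\Big).$$

The bounds (C.2) telescope over the intervals of each length, and $\operatorname{tr}I\le\Phi_m$. This proves (C.1).

Now let $W^*$ attain the minimum in (1.2), and let $Z^*$ be $W^*-J$ with row $i$ deleted. Since $\|Z^*\|\le g$, each of its columns $z_j^*$ gives a feasible choice $z_j^*+\mathbf 1$ in Step 1.

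Put $z_j=w_j-\mathbf 1$. As $\eta\|z_j\|^2\le1$, we have $e^{\eta z_jz_j^\top}\preceq I+2\eta z_jz_j^\top$. Fact A.2, the minimality of $w_j$ and (C.1) give

$$\Phi_j-\Phi_{j-1}\le2\eta\,z_j^\top e^{C_{j-1}}z_j\le2\eta\,z_j^{*\top}e^{C_{j-1}}z_j^*\le2\eta\,z_j^{*\top}\Gamma z_j^* .$$

Summing over $j$,

$$\Phi_m\le n+2\eta\operatorname{tr}(\Gamma Z^*Z^{*\top})\le n+2\eta g^2\ell^2\Phi_m=n+\Phi_m/2 .$$

Therefore $\eta\|W-J\|^2=\|C_m\|\le\log(2n)\le\ell$, which is the claim. ∎

### C.2 Denoising (Proof of Lemma 4.2)

We show by induction that, after period $j$, we have $\tilde x_1,\dots,\tilde x_j\in\mathcal U$ and $\sum_{t\le j}\delta_t\delta_t^\top\preceq4\tau^2I$.

Assume this for $j-1$. Then $T$ is well defined, and $Qx_t=Q\delta_t$ for $t<j$. When the loop stops, $\sum_{t\le j}Qx_tx_t^\top Q\preceq4\tau^2Q$. Equivalently,

$$(Qx_j)(Qx_j)^\top\preceq(QT)(QT)^\top .$$

So $Qx_j$ lies in the range of $QT$, and $y=(QT)^+Qx_j$ has norm at most $1$. Hence $\delta_j=Ty$ satisfies $Q\delta_j=Qx_j$ and $\delta_j\delta_j^\top\preceq T^2$. This completes the induction, and gives $\|X-\widetilde X\|\le2\tau$ and $\operatorname{rank}\widetilde X\le k$.

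After padding with zeros, the vectors added to $\mathcal U$ are $Xv_1,\dots,Xv_k$ for unit vectors $v_t\in\mathbb R^m$. Each lies at distance more than $2\tau$ from the span of the earlier ones. They therefore span a parallelepiped of $k$-dimensional volume at least $(2\tau)^k$. On the other hand, $v_1,\dots,v_k$ span volume at most $1$, and $X$ expands $k$-dimensional volumes by at most $\sigma_1(X)\cdots\sigma_k(X)$. ∎

## D Proof of Theorem 3.5

**Step 1: A matrix with a balanced zero pattern.** Let $d$ be an odd power of $2$ with $r/4<d\le r$, and let $h=d^2/2$. For $u=(\alpha,\beta)\in\mathbb F_d^2$, define $c_u\in\{\pm1\}^{\mathbb F_d}$ by $c_u(x)=(-1)^{\mathrm{Tr}(\alpha x^3+\beta x)}$.

For $e\in\{0,1\}$, let $U_e$ be the $h\times d$ matrix whose rows are the $c_u$ with $\mathrm{Tr}\,\alpha=e$. Summing over $\beta$ shows that $U_e^\top U_e=hI$. Put

$$H=U_0U_1^\top/\sqrt{2d}.$$

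By Fact A.7, $H$ has entries in $\{0,\pm1\}$. Each row has squared norm $h/2$, so exactly half of its entries vanish.

The entry of $J-2H\circ H$ indexed by $u,v$ is

$$1-\frac{\langle c_u,c_v\rangle^2}d=-\frac2d\sum_{\{x,y\}:\,x\ne y}\chi_{xy}(u)\chi_{xy}(v),\qquad\chi_{xy}(u)=c_u(x)c_u(y).$$

For $x\ne y$, the pair $(x+y,\,x^3+y^3)$ determines $xy$, and hence $\{x,y\}$. So the $\chi_{xy}$ are distinct characters of $\mathbb F_d^2$. They are orthogonal and have squared norm $d^2$. Passing to the submatrix gives

$$\|J-2H\circ H\|\le2d .\tag{D.1}$$

**Step 2: Sizes.** Set

$$k=\Big\lceil\frac{nd}{\mu^2h}\Big\rceil,\qquad t=\Big\lfloor\frac{\bar\rho^2}{32kh}\Big\rfloor,\qquad t'=t\Big\lfloor\frac1{3\lambda}\Big\rfloor .$$

From $\psi\le1$ and $\bar\rho^2\ge m$ we get $n\ge3\mu^2r$. Hence $nd/\mu^2\le kh\le2nd/\mu^2\le n/2$, and $t\ge1$. It follows that

$$\frac{\lambda m\psi^2}{1024}\le ht\le\frac{\lambda m\psi^2}{64},\qquad t'\ge\max\Big\{t,\frac t{6\lambda}\Big\},\qquad t+2t'\le\frac t\lambda .\tag{D.2}$$

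In particular, $h(t+2t')\le m/64$.

**Step 3: The signals.** Let $G^\pm\in\mathbb R^{n\times h}$ consist of $k$ stacked copies of $H$, then one *special* row equal to $\pm H_1$, then zero rows. Put $A^\pm(0)=0$ and

$$A^\pm(1)=K\big[\ \underbrace{\pm G^\pm\ \cdots\ \pm G^\pm}_{t\text{ copies}}\ \big|\ \underbrace{G^\pm\ \cdots\ G^\pm}_{2t'\text{ copies}}\ \big|\ 0\ \big].$$

We call these the first, second and third blocks of periods. The column space is spanned by the matrix obtained from $G^\pm$ by replacing $H$ with $U_0$. That matrix has $d$ columns, rows of squared norm at most $d$, and Gram matrix at least $khI$. So the rank is at most $r$, and $\mu_R^2\le nd/(kh)\le\mu^2$.

**Step 4: The assignments.** We specify $\Sigma=2D-J$. Each block has an even number of periods. Pair the periods within each block, and in the second block pair identical columns.

Take an $n\times(m/2)$ submatrix of a Sylvester–Hadamard matrix of order at most $2N$. Give each pair of periods one of its columns, with opposite signs. The resulting sign matrix has norm at most $2\sqrt N$. Now make two changes.

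- On the first $kh$ rows of the first block, put $J-2H\circ H$ over each copy of $H$.
- On the special row, put $+1$ on the first block and $-1$ on the second. Choose the signs on the third block so that the row sums to zero.

By (D.1), $\|\Sigma\|\le6\sqrt N+2d\sqrt{kt}\le\bar\rho$. The weights $W=2D(a)$ then show that $\rho(a)\le\bar\rho$ for both actions.

Coverage for $a=0$ is trivial. For $a=1$, we have $A^\pm(1)A^\pm(1)^\top=(t+2t')K^2G^\pm(G^\pm)^\top$. The special unit's treated periods contribute the fraction $t/(t+2t')\ge\lambda$ of this matrix. Every other unit is treated in one period of each pair in the second block. Those periods contribute the fraction $t'/(t+2t')\ge1/3\ge\lambda$.

**Step 5: Indistinguishability.** On the first $kh$ rows, the instances differ only in the first block, at the nonzero entries of $H$. On the special row, they differ only in the second block. None of these cells is treated, so the observed data coincide. By (D.2), the special rows of $M^+$ and $M^-$ are at distance

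$$2K\sqrt{ht'}\ \ge\ 2K\psi\sqrt{m/6144}\ \ge\ K\psi\sqrt m/40 .\qquad∎$$

**Remark D.1 (The non-uniformity term is sharp).** View the fixed $D$ as an independent design with $p_{ij}=D_{ij}$. These probabilities can be moved slightly into $(0,1)$ with arbitrarily small effect on the law of the data.

Every row of $\Sigma$ sums to zero, so $q=1/2$, $r_p=2$ and $\|P(a)\|\le\bar\rho$. We may also take $\kappa=2\lambda$. Thus the coefficient $K\mu\sqrt{r/\kappa}$ of $\|P\|/\sqrt{mn}$ in Corollary 3.3 is necessary.

The factor $\sqrt{r_p}$ is necessary too. Suppose $\lambda m$ is an integer and $\bar\rho^2\ge m/\lambda$. Change the special row on the third block so that this unit is treated in exactly $\lambda m$ periods. Then $r_p=1/\lambda$ and $\|P(a)\|\le2\bar\rho$, and we may take $\kappa=2/3$. The lower bound $K\psi/80$ is unchanged.
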